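# A short cavity proof of the asymptotic performance of linear graph convolutional networks on the dense contextual stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear graph convolutional network (GCN) propagates node features along a graph and applies one trained projection. Duranthon and Zdeborová predicted its high-dimensional performance on the contextual stochastic block model by the replica method. We prove their asymptotic characterization for dense Bernoulli graphs, directed or symmetrized. At finite depth, for a convex loss and a strictly convex regularizer under quadratic growth conditions, every solution of their self-consistent equations gives the limiting errors. For a smooth class that includes their two cases, ridge and logistic regression, a solution exists and also gives the accuracies. For the continuous GCN at large $l_2$ regularization we prove their accuracy formula and reduce its nested integrals to six explicit numbers. The proof writes training as one monotone equation with a skew-symmetric interaction, removes two sites, and couples two solutions.

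## I. Introduction

### A. Summary of the narrative

How much a graph neural network gains from depth is a quantitative question, and answering it requires exact formulas. Duranthon and Zdeborová [1] obtained such formulas for a linear GCN on the contextual stochastic block model (CSBM). Their main result has two parts: self-consistent equations at every finite depth, and an explicit accuracy at infinite depth and large regularization. Their derivation replaces the graph by a Gaussian matrix, performs two replica computations, expands in the inverse regularization and takes a formal continuum limit.

A shorter route starts from one observation. If each node carries both its forward states and its backpropagated gradients, the optimality condition reads $F(z)=Jz$. The map $F$ is monotone and acts site by site. The matrix $J$ is skew-symmetric and linear in the data, so no power of the adjacency matrix appears. Depth only changes the number of coordinates per site, and symmetrization only changes one covariance.

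### B. Further motivations and related work

*1. Tight predictions for GCNs.* The CSBM comes from [2, 3]. One convolution step was analyzed with replicas in [4, 5], and [4] states the Gaussian replacement for polynomial filters as a conjecture. We know of no earlier proof of the characterization in [1].

*2. Rigorous tools.* Convex estimators can be analyzed through the long-time limit of gradient dynamics [6] or by Gaussian comparison. The closest general result is the min–max theorem for matrix variables of Ghane, Malik and Hassibi [7], which concerns Gaussian matrices with independent entries. To apply it here one would still have to treat Bernoulli and symmetric graphs, solve a nested auxiliary problem and identify its optimizers. We use neither approach.

*3. Origin of the ideas.* Removing sites is the cavity method [8], known in regression as leave-one-out [9]. Our backward variables occur in [1] as Fourier variables. Our coupling uses the cross-covariance map familiar from convergence proofs for message passing [10]; here any fixed point of that map suffices. For scalar systems, existence is studied by another method in [11]. Equation (A9) is one step of Gaussian conditioning [12].

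### C. Summary of the main results

Theorem 1 proves the finite-depth equations, under the growth and smoothness assumptions of Section II B. Theorem 2 proves the accuracy formula at large $l_2$ regularization, for the continuous GCN and for polynomial filters. Both concern the dense regime in which [1] states its result. We do not prove its numerical observations on sparser graphs, optimal hyperparameters or closeness to Bayes-optimality. The proofs are in the appendices; the core is Appendix A 1–3.

## II. Detailed setting

### A. Contextual stochastic block model

There are $N$ nodes and $M$ features, with $N/M\to\alpha\in(0,\infty)$. The labels $y_i$ are independent uniform signs. The entries of $u\in\mathbb R^M$ and $W\in\mathbb R^{N\times M}$ are independent standard Gaussians. The normalized features are
$$Z=\sqrt\mu\,yu^T/N+W/\sqrt N .$$

Let $p=d/N$ stay in a compact subset of $(0,1)$. Given $y$, the $A_{ij}$ are independent Bernoulli variables of mean $p+\lambda_0y_iy_j\sqrt{p(1-p)/N}$. Put $\tilde A_{ij}=(A_{ij}-p)/\sqrt{p(1-p)}$. The directed and the symmetrized graph correspond to
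$$(B,\lambda,\delta_e)=(\tilde A/\sqrt N,\ \lambda_0,\ 0)\quad\text{and}\quad((\tilde A+\tilde A^T)/\sqrt{2N},\ \sqrt2\lambda_0,\ 1).$$
Thus $B=\lambda yy^T/N+G$. Given $y$, the pairs $\sqrt N(G_{ij},G_{ji})$, $i\le j$, are independent, centered and uniformly sub-Gaussian. Uniformly in $i\ne j$, $N\mathbb EG_{ij}^2\to1$ and $N\mathbb EG_{ij}G_{ji}\to\delta_e$. The *Gaussian model*, where the noise in $\tilde A$ is standard Gaussian, has the same properties. Our theorems cover both models.

The train set $R$ and the test set $R'\subset R^c$ are independent of the data, and $|R|/N\to\rho\in(0,1)$. We write $s_i=\mathbf 1_{i\in R}$, $\langle a,b\rangle=a^Tb/N$ and $\|a\|_N^2=\langle a,a\rangle$.

### B. Analyzed architecture

Let $D$ be an invertible lower-triangular matrix of size $K+1$, acting on the layer index. The states $h_0,\dots,h_K\in\mathbb R^N$ are defined by
$$Dh=(Zw,\,Bh_0,\dots,Bh_{K-1}).\tag1$$
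With $(Dh)_0=h_0$, the discrete GCN of [1] is $(Dh)_k=h_k-c_kh_{k-1}$, and its Euler scheme is $(Dh)_k=\frac Kt(h_k-h_{k-1})$.

In general $h_k=p_k(B)Zw$ with $\deg p_k=k$. The output is $f(B)Zw$ with $f=p_K$, and every nonzero polynomial $f$ arises in this way. The continuous GCN has $f(x)=e^{tx}$.

For $r>0$, the weights $w^*$ minimize
$$\sum_is_i\,\ell\big(y_i(f(B)Zw)_i\big)+r\sum_\nu\gamma(w_\nu).$$
The error $E_{\rm train/test}$ is the expected average loss on $R$ or $R'$. The accuracy $\mathrm{Acc}_{\rm train/test}$ is the expected fraction of outputs with the correct sign. We use two assumptions, for some constant $L$.

- **(G)** $\ell$ is convex, $\gamma$ is strictly convex, $|\ell(x)|+|\gamma(x)|\le L(1+x^2)$ and $\gamma(x)\ge x^2/L-L$.
- **(S)** In addition, $\ell''$ and $\gamma''$ exist and are Lipschitz, with $0\le\ell''\le L$ and $1/L\le\gamma''\le L$.

No growth condition is written in [1], but without one a minimizer need not exist. The cases studied there, $\gamma(x)=x^2/2$ with the square or logistic loss, satisfy (S) and $\ell'(0)<0$.

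### C. Two standard facts

**Norms** [13, Theorem 4.4.5]. The norm $\|B\|+\|Z\|$ has uniformly sub-Gaussian tails. For some $C_0$, the event $\mathcal E=\{\|B\|+\|Z\|\le C_0\}$ has probability tending to one.

**Moments** [14]. Let $S,T$ be creation operators on a full Fock space with vacuum $\Omega$, so that
$$S^*S=T^*T=1,\qquad S^*T=\delta_e,\qquad S^*\Omega=T^*\Omega=0 .$$
In the Gaussian model, for every noncommutative polynomial $\mathfrak p$,
$$N^{-1}\operatorname{tr}\mathfrak p(G,G^T)\to\tau(\mathfrak p):=\langle\Omega,\mathfrak p(S+T^*,T+S^*)\Omega\rangle$$
in probability. The law of $G$ is invariant under orthogonal conjugation. Hence, for $a,b$ independent of $G$ and bounded in $\|\cdot\|_N$,
$$\langle a,\mathfrak p(G,G^T)b\rangle-\langle a,b\rangle\tau(\mathfrak p)\to0 .\tag2$$

## III. Asymptotic characterization of the GCN

### A. Discrete GCN

#### 1. Asymptotic characterization

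The limit is described by one effective weight $w\in\mathbb R$ and one effective node $(h,q)\in\mathbb R^{K+1}\times\mathbb R^{K+1}$. Write $h_{<K}=(h_0,\dots,h_{K-1})$ and $q_{>0}=(q_1,\dots,q_K)$.

Let $y$ be a uniform sign, $s$ a Bernoulli($\rho$) variable and $u$ a standard Gaussian. Let the *fields* $\varsigma,\zeta,\chi,\xi$ be centered jointly Gaussian, with covariances $\hat Q_w,Q_w,Q,\hat Q$. All these variables are independent, except that $\mathbb E\xi\chi^T=\delta_eQ_{qh}$. Put
$$\mathcal V=\operatorname{diag}(V_w,V),\quad b=(\sqrt\mu\,ym_w+\zeta,\ \lambda ym+\chi),\quad D_Uh=Dh-\delta_e(0,U^Th_{<K}).$$
The effective equations, with subgradients where needed, are
$$\begin{aligned}
r\gamma'(w)+\hat V_ww&=u\hat m_w+\varsigma,\\
D_Uh-\mathcal Vq&=b,\\
D_U^Tq+(\hat Vh_{<K},\ sy\ell'(yh_K))&=(y\hat m+\xi,\ 0).
\end{aligned}\tag3$$
The self-consistent equations are
$$\begin{aligned}
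m_w&=\tfrac1\alpha\mathbb E\,uw,&Q_w&=\tfrac1\alpha\mathbb E\,w^2,&V_w&=\tfrac1\alpha\mathbb E\,\partial_\varsigma w,\\
m&=\mathbb E\,yh_{<K},&Q&=\mathbb E\,h_{<K}h_{<K}^T,&V&=\mathbb E\,\partial_\xi h_{<K},\\
\hat m_w&=\sqrt\mu\,\mathbb E\,yq_0,&\hat Q_w&=\mathbb E\,q_0^2,&\hat V_w&=-\mathbb E\,\partial_\zeta q_0,\\
\hat m&=\lambda\mathbb E\,yq_{>0},&\hat Q&=\mathbb E\,q_{>0}q_{>0}^T,&\hat V&=-\mathbb E\,\partial_\chi q_{>0},\\
&&Q_{qh}&=\mathbb E\,q_{>0}h_{<K}^T,&U&=\mathbb E\,\partial_\xi q_{>0}=(\mathbb E\,\partial_\chi h_{<K})^T.
\end{aligned}\tag4$$
A *solution* is a choice of order parameters such that (3) determines $(w,h,q)$ as a Lipschitz, almost surely differentiable function of the fields, and (4) holds.

**Theorem 1.** *Fix $K$, $D$ and $r>0$, for either graph.*

*(i) Assume (G) and take any solution. For every continuous $\phi$ of at most quadratic growth, the trained network satisfies, in $L^1$,*
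$$\frac1N\sum_i\phi(y_i,s_i,h_{0,i},\dots,h_{K,i})\to\mathbb E\phi(y,s,h),\qquad\frac1M\sum_\nu\phi(u_\nu,w^*_\nu)\to\mathbb E\phi(u,w).$$
*With $s=1$ for train and $s=0$ for test, $E_{\rm train/test}\to\mathbb E[\ell(yh_K)\mid s]$. If $\mathbb P(h_K=0)=0$, then also $\mathrm{Acc}_{\rm train/test}\to\mathbb P(yh_K>0\mid s)$.*

*(ii) Assume (S). There is a solution with $V_w>0$, $V\succ0$, $\hat V_w\ge0$ and $\hat V\succeq0$. If $\ell'(0)\ne0$, then $\mathbb P(h_K=0)=0$.*

#### 2. Identification with the replica equations

Substitute $q=\mathcal V^{-1}(D_Uh-b)$. Then (3) says that $w$ and $h$ maximize the potentials of [1],
$$\begin{aligned}
\psi_w&=-r\gamma(w)-\tfrac12\hat V_ww^2+(u\hat m_w+\varsigma)w,\\
\psi_h&=-s\ell(yh_K)-\tfrac12h_{<K}^T\hat Vh_{<K}+(y\hat m+\xi)^Th_{<K}-\tfrac12(D_Uh-b)^T\mathcal V^{-1}(D_Uh-b).
\end{aligned}$$
The covariance used there is $\Sigma=(-\nabla^2\psi_h)^{-1}$. Implicit differentiation shows that $\partial_\xi h$ and $\partial_\xi q$ are the first $K$ columns of $\Sigma$ and $\mathcal V^{-1}D_U\Sigma$, and that
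$$-\partial_bq=\mathcal V^{-1}-\mathcal V^{-1}D_U\Sigma D_U^T\mathcal V^{-1}.$$
The two expressions for $U$ agree because $\Sigma$ is symmetric.

For $\delta_e=0$, (4) is therefore the system of twelve equations in [1, Sec. III A]. For the Euler scheme on either graph it is the system in [1, Sec. III B 1], where our real $U$ and $Q_{qh}$ correspond to $-\mathrm iV_{qh}$ and $-\mathrm iQ_{qh}$.

### B. Continuous GCN

#### 1. Asymptotic characterization at large regularization

The filter $f(x)=\sum f_nx^n$ enters through numbers $a_1,\dots,a_4$. For the symmetrized graph,
$$a_j=\int f^j\,\mathrm d\nu_\lambda,\qquad\nu_\lambda=\frac{\sqrt{4-x^2}\,\mathbf 1_{|x|<2}}{2\pi(1-\lambda x+\lambda^2)}\,\mathrm dx+(1-\lambda^{-2})_+\,\delta_{\lambda+1/\lambda}.\tag5$$
For the directed graph, set $\tilde f_k=\sum_{n\ge k}f_n\lambda^{n-k}$, $c_{i0}=\sum_{j\ge0}\tilde f_{i+j}\tilde f_j$, and $c_{il}=\sum_{j\ge0}f_{i+j}\tilde f_{j+l}$ for $l\ge1$. Then
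$$a_1=\tilde f_0,\qquad a_2=c_{00},\qquad a_3=\sum_{i\ge0}\tilde f_ic_{i0},\qquad a_4=\sum_{i,l\ge0}c_{il}^2 .\tag6$$
In both cases $b_j$ is the value of $a_j$ at $\lambda=0$.

**Theorem 2.** *Assume (S), $\gamma(x)=x^2/2$ and $\ell'(0)<0$. Let $f(x)=e^{tx}$, or let $f$ be a nonzero polynomial. As $N,r\to\infty$ at any relative speed,*
$$\mathrm{Acc}_{\rm train/test}\to\frac12\left(1+\operatorname{erf}\frac{m_*+(s-\rho)V_*}{\sqrt2\sqrt{Q_*-m_*^2-\rho(1-\rho)V_*^2}}\right),\tag7$$
*where $\alpha m_*=\rho(a_2+\mu a_1^2)$, $\alpha V_*=b_2$ and*
$$\alpha^2Q_*=\rho^2(a_4+2\mu a_1a_3+\mu^2a_1^2a_2)+\rho(1-\rho)b_4+\alpha b_2\big[\rho^2(a_2+\mu a_1^2)+\rho(1-\rho)b_2\big].$$
*The Euler scheme has the same limit as $e^{tx}$ if $K\to\infty$ too, at any speed.*

For $f(x)=e^{tx}$, Appendix B 3 shows that $m_*,V_*,Q_*$ are the quantities $m(1),V_h(1,1),Q_h(1,1)$ of [1], after removing powers of $r$ that cancel in (7). So (7) is the formula predicted there.

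#### 2. Consequences

In the setting of the two theorems, the Bernoulli and Gaussian models have the same limits. In Theorem 2 the limits in $r$ and $K$ also commute, which [1] checks numerically.

As a check, take $f(x)=x$ on the directed graph. The test margin then has ratio of mean to standard deviation
$$\frac{\rho\lambda^2(1+\mu)}{\sqrt{\rho(1+\alpha)+\rho^2\lambda^2(1+\mu)(1+\alpha+\mu)}},$$
in agreement with [5]. For $f(x)=e^{tx}$ and small $t$ this ratio is
$$\sqrt{\frac\rho\alpha}\;\frac{\mu+2\lambda t(1+\mu)}{\sqrt{1+\rho\mu+2\rho\lambda t(1+\mu)}}+O(t^2).$$
The slope differs from that of the small-$t$ expansion printed in [1], which omits some first-order terms. Its conclusion stands: a short diffusion helps when $\lambda t>0$.

## IV. Conclusion

One resolvent bound, valid at every depth, turns the equation $F(z)=Jz$ into the replica equations. Skew-symmetry survives in the limit and forces all their solutions to predict the same performance. At large regularization the output is Gaussian, and three scalar products determine it. Sparse graphs and several trained layers remain outside this argument.

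## Appendix A: Asymptotic characterization of the discrete GCN

We prove Theorem 1 under (S). Appendix C extends part (i) to (G). Constants $C$ do not depend on $N$.

### 1. One monotone equation

Introduce multipliers $q$ for the constraints (1). The optimality conditions are (1) together with
$$D^Tq+(0,\,sy\ell'(yh_K))=(B^Tq_1,\dots,B^Tq_K,0),\qquad r\gamma'(w)=Z^Tq_0 .$$
A *site* $a$ is a node or a feature. A node has label $(y,s)$, variable $z_a=(h,q)$ and $\theta_a=y$. A feature has label $u$, variable $z_a=w$ and $\theta_a=u$. We view both variables in $\mathbb R^{2K+3}$ by padding with zeros, and read each site equation only in the coordinates of that site. Define
$$F(h,q)=\big(D^Tq+(0,\,sy\ell'(yh_K)),\ -Dh\big),\qquad F(w)=r\gamma'(w).$$
Let the matrix $P$ copy $q_k$ to position $h_{k-1}$ for $1\le k\le K$, and let $P_0$ copy $q_0$ to position $w$. The optimality conditions become
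$$F(z)=Jz,\qquad J_{ij}=B_{ji}P-B_{ij}P^T,\quad J_{\nu i}=-J_{i\nu}^T=Z_{i\nu}P_0,\quad J_{\nu\nu'}=0.\tag{A1}$$
The matrix $J$ is skew-symmetric.

Its mean and covariance are described by
$$\Lambda=\lambda(P-P^T)+\sqrt\mu(P_0-P_0^T),\qquad\Gamma(\mathbf C)=\mathbb E\,Y\mathbf CY^T,$$
where $Y=\omega_1P-\omega_2P^T+\omega_3(P_0-P_0^T)$. The $\omega_i$ are standard jointly Gaussian, independent except that $\mathbb E\omega_1\omega_2=\delta_e$. Given the labels, $J_{ab}$ has the mean of the corresponding block of $\theta_a\theta_b\Lambda/N$. For $a\ne b$, $\sqrt NJ_{ab}$ has asymptotically the covariance of that block of $Y$.

Since $-Y^T$ has the law of $Y$, the map $\Gamma$ is self-adjoint for $\mathbf C:\mathbf C'=\operatorname{tr}\mathbf C^T\mathbf C'$. It preserves matrices that are block diagonal, with one node block and one feature block.

Write $\langle\cdot\rangle=\mathbb E_{\rm node}+\alpha^{-1}\mathbb E_{\rm feature}$ and $g=(\xi,0;-\zeta,-\chi;\varsigma)$. Expanding $\Gamma$ shows that (3) and (4) are
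$$F(z)+\Gamma(\mathbf V)z=\theta\Lambda\mathbf m+g,\qquad g\sim\mathcal N(0,\Gamma(\mathbf Q)),\tag{A2}$$
$$\Theta:=(\mathbf m,\mathbf Q,\mathbf V)=\big(\langle\theta z\rangle,\langle zz^T\rangle,\langle\partial_gz\rangle\big).\tag{A3}$$

**Lemma 1.** *Form the Jacobian $F'$ with arbitrary curvatures $s_i\ell''\in[0,L]$ and $\gamma''\in[1/L,L]$. On $\mathcal E$, $\|(F'-J)^{-1}\|\le C$. The same holds after deleting any sites.*

*Proof.* Solve $(F'-J)z=x$ by substitution. Since $D$ is triangular, the $q$-rows give $h_k=p_k(B)Zw+O(\|x\|)$. The $h$-rows then give $q$. The $w$-rows become $\mathcal Hw=O(\|x\|)$, where
$$\mathcal H=r\operatorname{diag}(\gamma'')+Z^Tf(B)^T\operatorname{diag}(s\ell'')f(B)Z\succeq r/L .$$
Deleting sites does not increase $\|B\|$ or $\|Z\|$. ∎

Averaging the curvatures along a segment gives, for all $z,z'$,
$$\|z-z'\|\le C\|(F-J)(z)-(F-J)(z')\|.\tag{A4}$$
In particular the solution of (A1) has norm at most $C\sqrt N$.

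### 2. Removing two sites

Let $z$ solve (A1) and put $\mathsf R=(F'(z)-J)^{-1}$. Let $\pi_N$ give mass $1/N$ to each triple $(\text{label}_a,z_a,\mathsf R_{aa})$. Put $\Theta_N=N^{-1}\sum_a(\theta_az_a,z_az_a^T,\mathsf R_{aa})$.

**Lemma 2.** *The sequence $(\pi_N,\Theta_N)$ is tight. In every subsequential limit in law $(\pi,\Theta)$, almost surely $\Theta$ is a solution and $\pi$ is the distribution of $(\text{label},z,\partial_gz)$ under $\langle\cdot\rangle$.*

*Proof.* Condition on the labels. We may assume that their empirical laws converge and that their empirical fourth moments are bounded. Fix a type of site and draw a uniformly random pair $I$ of sites of that type.

A superscript $\circ$ refers to the training problem with $I$ deleted. Write $J_I=J_{I,I^c}$. Let $\bar{\mathsf R}$ and $\tilde{\mathsf R}$ be the resolvents on $I^c$ whose curvatures are, respectively, averaged between $z^\circ$ and $z$, and evaluated at $z$.

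Subtracting the two systems on $I^c$ gives $z_{I^c}-z^\circ=-\bar{\mathsf R}J_I^Tz_I$. This and the Schur complement formula give two exact identities:
$$F(z_I)+(J_I\bar{\mathsf R}J_I^T-J_{II})z_I=J_Iz^\circ,\qquad\mathsf R_{II}=\big(F'(z_I)+J_I\tilde{\mathsf R}J_I^T-J_{II}\big)^{-1}.\tag{A5}$$

*Bounds.* Given $I$, the blocks of $J_I$ are independent of each other and of the reduced problem. So any vector $x$ determined by the reduced problem satisfies, conditionally,
$$\mathbb E|J_Ix|^4\le C(1+|\theta_I|^4)\|x\|^4/N^2 .$$
We use this twice, on the event $\mathcal E^\circ\supset\mathcal E$.

First take $x=z^\circ$. Padded with zeros, $z^\circ$ solves (A1) up to the residual $F(0)-J_Iz^\circ$ on $I$. By (A4), and because $I$ is uniform,
$$\mathbb E\,\mathbf 1_{\mathcal E}\|z-z^\circ\|^4\le C,\qquad\mathbb E\,\mathbf 1_{\mathcal E}\frac1N\sum_a|z_a|^4\le C .\tag{A6}$$
This gives tightness. It also shows that $\Theta$ consists of the corresponding moments of $\pi$.

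Next take for $x$ the rows of $\mathsf R^\circ$ and sum over them. The largest entry of $\mathsf R^\circ J_I^T$ is then $O_P(N^{-1/4})$.

*Replacing the resolvents.* The curvatures are Lipschitz. By (A6), the three Jacobians on $I^c$ therefore differ by diagonal matrices of Frobenius norm $O_P(1)$. Hence
$$(\bar{\mathsf R}-\mathsf R^\circ)J_I^T=\bar{\mathsf R}\,(F'^\circ-\bar F')\,\mathsf R^\circ J_I^T=O_P(N^{-1/4}),$$
and likewise for $\tilde{\mathsf R}$. Also $\|\tilde{\mathsf R}-\mathsf R^\circ\|_F=O_P(1)$, while $\mathsf R-\tilde{\mathsf R}$ has bounded rank and norm. With (A6) this gives $\Theta_N^\circ-\Theta_N\to0$ in probability.

*Averaging over $J_I$.* The quadratic form $J_I\mathsf R^\circ J_I^T$ has conditional variance $O_P(\|\mathsf R^\circ\|_F^2/N^2)=O_P(1/N)$. Up to $o_P(1)$, its conditional mean is block diagonal, with block $\Gamma(\mathbf V_N^\circ)$ at each site of $I$. Moreover $J_{II}\to0$.

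The two site components of $J_Iz^\circ$ are conditionally independent. They have means $\theta_a\Lambda\mathbf m_N^\circ$ and covariance $\Gamma(\mathbf Q_N^\circ)+o_P(1)$. They are asymptotically Gaussian by Lyapunov's theorem, since (A6) gives $N^{-2}\sum_b|z_b^\circ|^4\to0$.

Pass to a joint subsequential limit in (A5). Given $\Theta$, the two sites solve (A2) with independent labels and fields, and $\mathsf R_{aa}=(F'(z_a)+\Gamma(\mathbf V))^{-1}$.

*Closing the equations.* Apply Lemma 1 and the Schur formula with the curvatures of $z^\circ$ on $I^c$ and arbitrary curvatures on $I$. In the limit, $\|(F'+\Gamma(\mathbf V))^{-1}\|\le C$ for every allowed curvature. Thus $F+\Gamma(\mathbf V)$ is a local diffeomorphism that shrinks distances by at most a factor $C$. It is therefore bijective, with a Lipschitz $C^1$ inverse, and $\mathsf R_{aa}=\partial_gz_a$.

Given $\Theta$, the two sites are thus independent samples of the effective law. Given $(\pi,\Theta)$, they are independent samples of $\pi$, normalized on their type. So the $\pi$-average of a bounded continuous function has, given $\Theta$, the effective mean and zero variance. This identifies $\pi$ and proves (A3). ∎

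### 3. Coupling two solutions

**Lemma 3.** *Let $z$ and $\tilde z$ be the effective variables of two solutions, possibly for different pairs $(\ell,\gamma)$ satisfying (G). They can be coupled, with the same labels, so that*
$$\big\langle(z-\tilde z)\cdot(F(z)-\tilde F(\tilde z))\big\rangle=0,\tag{A7}$$
$$\|h-\tilde h\|_{L^2}\le C\|w-\tilde w\|_{L^2},\tag{A8}$$
*where $C$ depends only on $D,\lambda,\mu,\alpha$.*

*Proof.* The block-diagonal matrices $\mathbf C$ with $\left(\begin{smallmatrix}\mathbf Q&\mathbf C\\\mathbf C^T&\tilde{\mathbf Q}\end{smallmatrix}\right)\succeq0$ form a nonempty compact convex set. Applying $\Gamma$ to the four blocks preserves positivity. So for each such $\mathbf C$ we can take $g,\tilde g$ jointly Gaussian with $\mathbb Eg\tilde g^T=\Gamma(\mathbf C)$.

The resulting map $\mathbf C\mapsto\langle z\tilde z^T\rangle$ is continuous and sends the set to itself. Take a fixed point, by Brouwer's theorem. Multiply (A2) by $\tilde z$ and integrate by parts in the Gaussian fields:
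$$\langle\tilde z\cdot F(z)\rangle=\tilde{\mathbf m}\cdot\Lambda\mathbf m+\tilde{\mathbf V}:\Gamma(\mathbf C)-\mathbf V:\Gamma(\mathbf C^T).$$
The right side changes sign when the two solutions are exchanged. The same computation with $\tilde z=z$ gives zero. This proves (A7).

For (A8), put $\Delta=z-\tilde z$ and $n=\mathbf VY^Tz-\tilde{\mathbf V}Y^T\tilde z$, with $Y$ independent of everything else. Subtracting the two copies of (A2) gives
$$F(z)-\tilde F(\tilde z)=\theta\Lambda\langle\theta\Delta\rangle+(g-\tilde g)-\mathbb E_Y[Yn],\qquad\operatorname{Cov}(g-\tilde g)=\Gamma(\langle\Delta\Delta^T\rangle).$$
By integration by parts, $(\mathbf Vg-\tilde{\mathbf V}\tilde g)_j$ is the $L^2$ projection of $\Delta_j$ on the linear span of the fields, up to the factor $1/\alpha$ when $j=w$. Its variance is $\mathbb E_Y\langle n_j^2\rangle$, because $(g,\tilde g)$ and $(Y^Tz,Y^T\tilde z)$ have the same second moments. Hence $\mathbb E_Y\langle n_j^2\rangle\le C\langle\Delta_j^2\rangle$.

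Row $q_k$ of $\Lambda$ and of $Y$ is supported on column $h_{k-1}$, with the convention $h_{-1}=w$. That row of the last display therefore gives
$$\|(D(h-\tilde h))_k\|_{L^2}\le C\|h_{k-1}-\tilde h_{k-1}\|_{L^2}.$$
Induction on $k$ proves (A8). ∎

Now take the same $(\ell,\gamma)$ in both solutions. The terms containing $D$ cancel in (A7), and the loss term is nonnegative. Strict convexity of $\gamma$ forces $w=\tilde w$, and (A8) gives $h=\tilde h$. All solutions thus give the same laws of $(u,w)$ and $(y,s,h)$.

By Lemma 2 and (A6), the averages in Theorem 1(i) converge in probability. They are uniformly integrable, since comparison with $w=0$ bounds $\|w^*\|_N$ and $\|h_k\|_N$ by polynomials in $\|B\|$ and $\|Z\|$. By exchangeability, expected averages over $R'$ equal those over $R^c$. This proves (i) under (S), and the existence of a solution.

### 4. Non-degeneracy

The rest of (ii) is a statement about solutions, so we may use one produced by the Gaussian model. For a nonzero polynomial $p$ we have $\tau(p^*p)=\|p(S+T^*)\Omega\|^2>0$, as the component along $S^{\deg p}\Omega$ shows.

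*Positivity.* The matrix $F'-J$ has positive semidefinite symmetric part. It becomes symmetric when its $q$-rows change sign. Hence $V$ and $\hat V$ are symmetric and positive semidefinite, and $\hat V_w\ge0$.

By the proof of Lemma 1, $V_w$ is a limit of $N^{-1}\operatorname{tr}\mathcal H^{-1}$. Likewise $x^TVx$ is a limit of $N^{-1}\operatorname{tr}p(B)Z\mathcal H^{-1}Z^Tp(B)^T$, where $p=\sum_kx_kp_k$. Since $\mathcal H\preceq C$, these limits are at least $1/(C\alpha)$ and $\tau(p^*p)/(C\alpha)$. So $V_w>0$ and $V\succ0$.

*One conditioning step.* Put $q^\infty=f(B)^T(sy)$. Its component $f(B)^T((s-\rho)y)$ is asymptotically orthogonal to $f(B)^Ty$ by (2). Hence $\|q^\infty\|_N^2\ge\rho(1-\rho)\tau(f^*f)-o_P(1)$.

Let $w$, with $\|w\|_N=O_P(1)$, depend on $W$ only through $W^Tq^\infty$. Splitting $W$ along $q^\infty$ and its orthogonal complement gives, in the norm $\|\cdot\|_N$,
$$Zw=\sqrt\mu\langle u,w\rangle y+\frac{\langle W^Tq^\infty/\sqrt N,\,w\rangle}{\|q^\infty\|_N^2}\,q^\infty+\|w\|_N\,\eta+o_P(1).\tag{A9}$$
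Here $\eta$ is a standard Gaussian vector independent of $B$, the labels and $W^Tq^\infty$.

*No atom at zero.* The node equation is linear except for $\ell'$. Inverting its linear part gives constants $a,v,\sigma$ with
$$yh_K+sv\,\ell'(yh_K)=a+\sigma\omega,\tag{A10}$$
where $\omega$ is a standard Gaussian independent of $(y,s)$. If $\sigma\ne0$, then $\mathbb P(h_K=0)=0$.

Suppose that $\sigma=0$. The node equation has a unique root, so $yh_K=x_s$ depends only on $s$. By part (i) and the optimality conditions, $w^*$ is then within $o_P(1)$ in $\|\cdot\|_N$ of
$$w=(r\gamma')^{-1}\big(-\ell'(x_1)Z^Tq^\infty\big).$$
By (A9), the squared distance from $f(B)Zw$ to the vector $(y_ix_{s_i})$ is at least $\tau(f^*f)\|w\|_N^2-o_P(1)$. This distance tends to zero, so $\|w\|_N\to0$ and $x_1=0$.

It follows that $\ell'(0)Z^Tq^\infty$ approaches a constant vector. But given $B$ and the labels, the entries of $Z^Tq^\infty$ are independent Gaussians of variance $\|q^\infty\|_N^2$, which stays away from zero. Hence $\ell'(0)=0$. This proves (ii). ∎

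## Appendix B: Asymptotic characterization of the continuous GCN

### 1. The output is Gaussian

On $\mathcal E$, strong convexity gives $\|w^*\|_N\le C/r$. The output $h=f(B)Zw^*$ satisfies $rw^*=-Z^Tf(B)^T(sy\ell'(yh))$. Therefore
$$\big\|rh/|\ell'(0)|-h^\infty\big\|_N\le C/r,\qquad h^\infty=f(B)ZZ^Tq^\infty .$$

For polynomial $f$, $h^\infty$ is exactly the trained output for $\ell(x)=-x$ and $r=1$. By Theorem 1 and (A10), the limiting empirical law of $(s,yh^\infty)$ is that of $(s,a+sv+\sigma\omega)$. It is the same in the Bernoulli and Gaussian models.

Laws of this form are closed under limits. On $\mathcal E$, both the Taylor and the Euler approximations of $e^{tB}$ converge in operator norm, uniformly in $N$. The conclusion therefore extends to $e^{tx}$, whatever the relative speeds of $N,r,K$.

It remains to compute
$$m_*=\lim\langle y,h^\infty\rangle,\qquad\rho(1-\rho)V_*=\lim\langle(s-\rho)y,h^\infty\rangle,\qquad Q_*=\lim\|h^\infty\|_N^2 .$$
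Indeed $a+sv=m_*+(s-\rho)V_*$ and $\sigma^2=Q_*-m_*^2-\rho(1-\rho)V_*^2$, which gives (7) provided $\sigma\ne0$.

### 2. Three scalar products

Use the Gaussian model, and write $sy=\rho y+\sqrt{\rho(1-\rho)}\,e$. Apply (A9) to $w=Z^Tq^\infty$. The law of large numbers gives
$$ZZ^Tq^\infty=\frac{q^\infty+\mu\langle y,q^\infty\rangle y}\alpha+\sqrt{Q_w}\,\eta+o_P(1),\qquad Q_w=\frac{\|q^\infty\|_N^2+\mu\langle y,q^\infty\rangle^2}\alpha .\tag{B1}$$

The vectors $y,e,\eta$ are asymptotically orthonormal and independent of $G$. By (2), limiting scalar products can be computed in three orthogonal Fock spaces with these vectors as vacua. There $G=S+T^*$ and $B=G+\lambda yy^*$, so the spike acts only in the first space.

Write $\mathsf f=f(B)$. Let $a_j=\langle y,\mathsf f\mathsf f^*\mathsf f\cdots y\rangle$, with $j$ alternating factors, and define $b_j$ likewise with $e$ or $\eta$. Exchanging $S$ and $T$ shows that one may also start with $\mathsf f^*$. From (B1),
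$$\alpha h^\infty=\rho(\mathsf f\mathsf f^*y+\mu a_1\mathsf fy)+\sqrt{\rho(1-\rho)}\,\mathsf f\mathsf f^*e+\alpha\sqrt{Q_w}\,\mathsf f\eta,$$
with $\alpha Q_w=\rho^2(a_2+\mu a_1^2)+\rho(1-\rho)b_2$. The three terms are orthogonal. This gives the stated $m_*,V_*,Q_*$, and also $\sigma^2\ge Q_wb_2>0$.

If $\delta_e=1$, the spectral measure of $G$ at $y$ is the semicircle law. Let $\mathfrak g(x)=\langle y,(x-G)^{-1}y\rangle$. The corresponding function for $B$ is $\mathfrak g/(1-\lambda\mathfrak g)$, and Stieltjes inversion gives (5).

If $\delta_e=0$, the vectors $S^iT^ly$ are orthonormal. We have
$$By=Sy+\lambda y,\quad BT^ly=ST^ly+T^{l-1}y\ \ (l\ge1),\quad BS^iT^ly=S^{i+1}T^ly\ \ (i\ge1).$$
Hence $\mathsf fy=\sum\tilde f_kS^ky$, $\mathsf f^*y=\sum\tilde f_kT^ky$ and $\mathsf f\mathsf f^*y=\sum c_{il}S^iT^ly$. This gives (6) and proves Theorem 2. ∎

### 3. Identification with the integral formulas

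This subsection serves only to compare with [1]. In the Fock spaces above, put $V_w=1/\alpha$ and, for $x\in[0,1]$,
$$q(x)=e^{(1-x)tB^*}sy,\qquad h(x)=e^{xtB}\big(V_wq(0)+\sqrt\mu\,m_wy+\sqrt{Q_w}\,\eta\big),$$
where $m_w=\sqrt\mu\langle y,q(0)\rangle/\alpha$. By (B1), $h(1)=h^\infty$. Define functions and kernels on $[0,1]$ by
$$m=\langle y,h\rangle,\quad\hat m=\lambda t\langle y,q\rangle,\quad Q_h=\langle h,h\rangle,\quad\hat Q_h=t^2\langle q,q\rangle,\quad Q_{qh}=t\langle q,h\rangle,$$
$$\varphi(x)=\langle y,e^{xtB}y\rangle,\qquad\Phi(x,z)=\langle e^{xtG}\Omega,e^{ztG}\Omega\rangle,\qquad V_h=V_w\Phi .$$
Then $(m(1),V_h(1,1),Q_h(1,1))=(m_*,V_*,Q_*)$ and $\langle y,q(x)\rangle=\rho\varphi(1-x)$.

For $\delta_e=0$, power series give $\varphi(x)=e^{\lambda tx}$ and $\Phi=I_0(2t\sqrt{xz})$, where $I_n$ is the modified Bessel function. For $\delta_e=1$, (5) gives
$$\Phi=\frac{I_1(2t(x+z))}{t(x+z)},\qquad\varphi(x)=\sum_{n\ge1}n\lambda^{n-1}\frac{I_n(2tx)}{tx}.$$
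The last series follows by expanding the density of $\nu_\lambda$ in Chebyshev polynomials for $|\lambda|<1$; both sides are entire in $\lambda$. These are the propagators of [1].

Apply $T^*$ to a product of factors $B,B^*$ acting on a vacuum. It must cancel the creation operator of one factor, with weight $1$ for $B^*$ and $\delta_e$ for $B$. The factors in between reduce to their vacuum expectation at $\lambda=0$. Summing the exponential series gives
$$T^*h(x)=\delta_et\int_0^x\Phi(x-z,0)h(z)\,\mathrm dz+t\int_0^1V_h(x,z)q(z)\,\mathrm dz .$$
Define $\mathcal Da=a'+a(0)\delta_0-\delta_et^2\int_0^x\Phi(x-z,0)a(z)\,\mathrm dz$. The last identity and its analogue for $S^*q$ give
$$\mathcal Dh=tSh+\beta y+\sqrt{Q_w}\,\delta_0\eta+G_0q,\qquad\mathcal D^Tq=tTq+\hat my+\delta_1sy,\tag{B2}$$
where $\beta=\lambda tm+\sqrt\mu\,m_w\delta_0$ and $G_0=t^2V_h+V_w\delta_0\otimes\delta_0$.

The same computation for $e^{xtG}\Omega$ and $e^{xtB}y$ shows that $\mathcal D^{-1}$ is convolution with $\Phi(\cdot,0)$, and that
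$$\mathcal D\varphi=\lambda t\varphi+\delta_0,\qquad\mathcal D\Phi\mathcal D^T=t^2\Phi+\delta_0\otimes\delta_0 .$$

Now take scalar products in (B2), using that $S$ and $T$ are isometries with ranges orthogonal to the vacua. The resulting Volterra equations are solved by convolution $\star$ with $\varphi$ or $\Phi$, forward from $0$ in each $h$-argument and backward from $1$ in each $q$-argument. Put $\bar m=\hat m+\rho\delta_1$, $\Pi=\mathbb E_s(\hat m+s\delta_1)^{\otimes2}$, $\mathcal K=G_0\mathcal D^{-T}$ and $\mathcal X=\mathcal K(\delta_etQ_{qh}+\bar m\otimes\beta)$. Then
$$\begin{aligned}
m&=(1+\mu)\rho V_w\varphi(1)\,\varphi+t^2\varphi\star(V_h\langle y,q\rangle),\\
\hat Q_h&=t^2\,\Phi\star\Pi,\\
Q_{qh}&=t\,\Phi\star\big[\bar m\otimes\beta+(\hat Q_h+\Pi)\mathcal K^T\big]\qquad(\delta_e=1),\\
Q_h&=\Phi\star\big[Q_w\delta_0\otimes\delta_0+\beta\otimes\beta+\mathcal X+\mathcal X^T+\mathcal K(\hat Q_h+\Pi)\mathcal K^T\big].
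\end{aligned}$$
For $\delta_e=0$, $Q_{qh}$ is not used. These are the integral formulas of [1, Sec. III B 2] at $r=1$. The first term of $Q_h$ is printed there with $\hat Q_w$; the finite-$K$ equation from which it is derived has $Q_w$, as here.

## Appendix C: Removing smoothness

We prove Theorem 1(i) under (G). Let $\omega,\omega'$ be independent, with a smooth density supported in $[-1,1]$. Put
$$\ell_\epsilon(x)=\mathbb E\,\ell((1+\epsilon\omega)x+\epsilon\omega').$$
Define $\gamma_\epsilon$ in the same way and add $\epsilon x^2$. These convex functions are within $C\epsilon(1+x^2)$ of $\ell$ and $\gamma$, so they satisfy (G) uniformly for small $\epsilon$. For $\epsilon>0$ they satisfy (S): moving derivatives onto the density shows that their $j$th derivatives are $O(|x|^{2-j})$ at infinity.

Comparison with $w=0$ bounds the second moments of the trained weights and states uniformly in $\epsilon\ge0$. By Appendix A the effective variables $w_\epsilon,h_\epsilon$ inherit these bounds.

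Identity (A7) holds between the given solution and a smoothed one, by Lemma 3. It also holds between the two networks at finite $N$, with empirical averages, because $J$ is skew-symmetric. Let
$$d_\epsilon(x,x')=\gamma_\epsilon(x)-\gamma_\epsilon(x')-\gamma_\epsilon'(x')(x-x')\ge0 .$$
Write both terms of (A7) with these divergences, and drop the nonnegative divergences of the loss. In either setting (on $\mathcal E$ at finite $N$) we get
$$\langle d_0(w_\epsilon,w)+d_\epsilon(w,w_\epsilon)\rangle\le C\epsilon .$$

The growth bounds give $|x-x'|^2\le Cd_\epsilon(x,x')+C(1+x'^2)$. If $|x'|\le T$ and $|x-x'|\ge\delta$, then
$$d_\epsilon(x,x')\ge\min_\pm\big[\gamma_\epsilon(x'\pm\delta)+\gamma_\epsilon(x')-2\gamma_\epsilon(x'\pm\delta/2)\big].$$
For small $\epsilon$ this is bounded away from zero, by strict convexity and compactness. So for $T\ge1$, $\delta>0$ and small $\epsilon\ge0$,
$$|x-x'|^2\le\delta^2+C_{\delta,T}\,d_\epsilon(x,x')+Cx'^2\,\mathbf 1_{|x'|>T}.$$

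Apply this first to the effective variables, with $x'=w$. It gives $w_\epsilon\to w$ in $L^2$, and then $h_\epsilon\to h$ by (A8). In particular $w_\epsilon^2$ is uniformly integrable as $\epsilon\to0$.

Apply it next at finite $N$, with $x'=w^*_\epsilon$. Appendix A controls the last term. So $\|w^*-w^*_\epsilon\|_N\to0$ in probability as $N\to\infty$ and then $\epsilon\to0$, and the same holds for the states. Part (i) for $(\ell_\epsilon,\gamma_\epsilon)$ therefore passes to $(\ell,\gamma)$, with uniform integrability as in Appendix A 3. ∎
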